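# A LAVRENTIEV GAP EQUAL TO THE DUALITY GAP IN THE OPTIMAL CONTROL OF THE THREE-DIMENSIONAL STEADY-STATE NAVIER–STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ velocity tracking problem for the stationary Navier–Stokes equations in a bounded three-dimensional domain of class $C^2$, with a distributed control and pointwise control constraints. The cost and the state equation make sense for states in $L^2$, and we ask what changes when these finite energy states are admitted. We prove that the infimum becomes exactly the maximum of the Lagrangian dual of the usual $H^1$ problem. Every local solution of the enlarged problem is global. Its solutions are characterized by the first order conditions together with the pointwise inequality $I+\nabla\Phi+\nabla\Phi^T\ge0$ for an adjoint state $\Phi$. These results require no smallness or nonsingularity assumption. The new infimum is strictly below the usual one for all large multiples of any target that is not a gradient. It may fail to be attained, even for smooth data for which the usual reduced problem is uniformly convex. Finally, we give a convex finite element scheme that converges to the new infimum and to the limit of the minimizing controls.

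**Key words.** optimal control, stationary Navier–Stokes equations, Lavrentiev phenomenon, duality, convex integration, optimality conditions

**AMS subject classifications.** 49J45, 49K20, 49N15, 35Q30, 65N30

## 1. Introduction

The aim of this paper is to determine how a standard flow control problem depends on the class in which its states are sought. In a bounded domain $\Omega\subset\mathbb R^3$ with boundary $\Gamma$ of class $C^2$, consider

$$(\mathrm P)\qquad \inf\big\{F(u,y)\mid u\in U_{ad},\ y\in \mathbf H^1_0(\Omega)\text{ solves (1.2)}\big\},$$

where

$$F(u,y)=\frac12\int_\Omega|y-y_d|^2dx+\frac N2\int_\omega|u|^2dx,\tag{1.1}$$

$$-\nu\Delta y+\operatorname{div}(y\otimes y)+\nabla p=f+\mathcal Cu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

The operator $\mathcal C$ localizes the control in $\omega\subset\Omega$, and $U_{ad}$ is defined by bounds $\alpha\le u\le\beta$.

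Casas, Mateos, and Raymond [4] pose (P) as a minimization over pairs, since (1.2) may have several solutions. Under a second order condition they prove [4, Theorem 3.8] that

$$F(u,y)\ge F(\bar u,\bar y)+c\big(\|u-\bar u\|_{L^2}^2+\|y-\bar y\|^2_{L^2}\big),\qquad c>0,\tag{1.3}$$

for all feasible pairs in an $L^2\times L^2$ neighborhood of $(\bar u,\bar y)$. No derivative of the state appears in the cost, in (1.3), or in the neighborhood, and none is needed to give a meaning to (1.2). It is therefore natural to ask whether the restriction $y\in \mathbf H_0^1(\Omega)$ matters. We compare (P) with

$$(\mathrm Q)\qquad \inf\big\{F(u,y)\mid u\in U_{ad},\ y\in \mathbf L^2(\Omega)\text{ solves (1.2)}\big\},$$

where (1.2) is understood by transposition (Definition 2.1).

Let $L$ be the Lagrangian of (P), in which the state and the multiplier are divergence-free fields of $\mathbf H_0^1(\Omega)$. By construction, $\min(\mathrm P)=\inf_{(u,y)}\sup_\Phi L$. Our main result, Theorem 4.1, states that

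$$\inf(\mathrm Q)=\max_\Phi\ \inf_{(u,y)}L(u,y,\Phi).\tag{1.4}$$

Thus the Lavrentiev gap $\min(\mathrm P)-\inf(\mathrm Q)$ is the duality gap of (P). Moreover, the controls of all minimizing sequences of (Q) converge strongly to a single control $u^*$, which is bounded independently of $y_d$, $f$, and $\nu$.

Although its constraint is nonlinear, (Q) has the optimality theory of a convex problem. Its local solutions are global. A feasible pair is a solution if and only if it satisfies the first order conditions, in qualified form, with an adjoint state $\bar\Phi$ such that

$$I+\nabla\bar\Phi+\nabla\bar\Phi^T\ge0\quad\text{a.e. in }\Omega\tag{1.5}$$

(Theorem 4.3). No constraint qualification is needed. At a nonsingular local solution of (P), the best growth constant with respect to the state is half the smallest eigenvalue of the matrix in (1.5) over $\bar\Omega$. At such a solution, (1.3) extends to (Q) exactly when this eigenvalue is positive (Theorem 4.4).

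There is no gap for large viscosity. On the other hand, if $y_d$ is not a gradient, the gap for the target $sy_d$ is at least of order $s^2$ as $s\to\infty$, whatever the other data are (Theorem 4.6). If $\omega$ is not dense in $\Omega$, there are smooth data for which the reduced cost of (P) is uniformly convex on $U_{ad}$ while (Q) has no local solution (Theorem 4.8).

In section 5 we approximate $\inf(\mathrm Q)$ and $u^*$ by convex finite element problems. Under standard assumptions on the discretization, convergence holds for all data. We obtain a rate when a relaxed problem has a solution with square integrable stress.

Let us relate these results to earlier work. The analysis of [4], like its recent extensions [11, 12], concerns states in $H^1$. The idea that a bound on the adjoint state makes the first order conditions sufficient for global optimality is known. It goes back, for steady flows, to the increment formula of Málek and Roubíček [15]; see [1] for semilinear equations. Our sufficiency argument is of that type. For the Euler initial value problem, Brenier [2] dualized the minimization of kinetic energy over weak solutions, obtained a matrix inequality of the form (1.5), and linked the dual problem to subsolutions; see also [16]. To our knowledge, the identity (1.4), the necessity of (1.5), and the occurrence of a gap for this viscous control problem are new.

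The states that produce the gap are obtained by convex integration. We use the subsolutions of De Lellis and Székelyhidi [8], the Mikado flows of Daneri and Székelyhidi [7], and the idea of overcoming viscosity by concentration, due to Buckmaster and Vicol [3]. Nontrivial stationary $L^2$ solutions were obtained on the torus by Luo [14] in dimension $d\ge4$, and in the preprint of Cheskidov and Luo [6] for $d=3$. Zhao [17] constructed compactly supported ones in $\mathbb R^3$ with logarithmic Mikado flows and proved a localized h-principle. See also [19] on weak limits of Navier–Stokes flows.

We claim no novelty for the logarithmic mechanism. What (1.4) requires is a version with a force and a boundary, in which the added energy is exactly the integral of the trace of the Reynolds stress. We prove this version in full in section 3. We do not treat $d=2$: unforced stationary $L^2$ solutions on the two-dimensional torus are trivial [18], so this construction has no planar counterpart.

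## 2. Assumptions and preliminary results

We keep the assumptions of [4], with $d=3$. The set $\Omega\subset\mathbb R^3$ is open, bounded, connected, and of class $C^2$, and $\omega\subset\Omega$ is open and nonempty. We take $\nu,N>0$ and $f,y_d\in\mathbf L^{\bar r}(\Omega)$ with $3<\bar r<\infty$. The control operator is $\mathcal Cu=\chi_\omega Mu$, where $M:\omega\to\mathbb R^{3\times m}$ is Lipschitz, and

$$U_{ad}=\{u\in L^2(\omega;\mathbb R^m)\mid \alpha_j\le u_j\le\beta_j\text{ a.e.},\ 1\le j\le m\},\qquad -\infty\le\alpha_j<\beta_j\le\infty.$$

We write $\|\cdot\|_r$ for $L^r$ norms, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the integral of a scalar product. Let $\mathbf V^1_0$ be the space of divergence-free fields in $\mathbf H^1_0(\Omega)$, let $\mathbf V^{-1}$ be its dual, and let $\mathbf V^0_n$ be its closure in $\mathbf L^2(\Omega)$. The orthogonal projector onto $\mathbf V_n^0$ is $P$. Smooth, compactly supported, divergence-free fields are dense in $\mathbf V_0^1$.

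The space of symmetric $3\times3$ matrices, with the Frobenius norm, is $\mathbb S$. We set $D\Phi=\frac12(\nabla\Phi+\nabla\Phi^T)$ and $A_\Phi=I+2D\Phi$. For $y,z\in\mathbf V^1_0$,

$$a(y,z):=\nu(\nabla y,\nabla z)=2\nu(Dy,Dz),\qquad ((y\cdot\nabla)y,z)=-(y\otimes y,Dz).$$

Any stress can be made nonnegative by changing the pressure. Indeed, for $E\in\mathbb S$,

$$E^\sharp:=E+|E|I\ge0,\qquad \operatorname{tr}E^\sharp\le5|E|,\qquad E^\sharp:D\Phi=E:D\Phi\ \text{ if }\operatorname{div}\Phi=0.\tag{2.1}$$

We use two classical results.

* *Stokes regularity* [5]. If $g\in\mathbf L^r(\Omega)$, $2\le r<\infty$, and $z\in\mathbf V_0^1$ satisfies $a(z,\phi)=(g,\phi)$ for all $\phi\in\mathbf V^1_0$, then $\nu\|z\|_{W^{2,r}}\le C\|g\|_r$.
* *Korn's inequalities* (see, e.g., [9]). We have $\|\Phi\|_{W^{1,4}}\le C\|D\Phi\|_4$ on $\mathbf W^{1,4}_0(\Omega)$. On a ball $B$, the distance in $\mathbf W^{1,4}(B)$ from $\Phi$ to the infinitesimal rigid motions is at most $C\|D\Phi\|_{L^4(B)}$.

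Our test functions are those for which every term of (1.2) can be transposed when $y\in \mathbf L^2(\Omega)$:

$$\mathbf W=\{\Phi\in\mathbf H^2(\Omega)\cap\mathbf V^1_0\mid D\Phi\in L^\infty(\Omega;\mathbb S)\}.$$

**Definition 2.1.** Given $u\in U_{ad}$, consider the pairs $(y,R)\in\mathbf V^0_n\times L^1(\Omega;\mathbb S)$ satisfying

$$-\nu(y,\Delta\Phi)-(y\otimes y+R,D\Phi)=(f+\mathcal Cu,\Phi)\qquad\forall\Phi\in\mathbf W.\tag{2.2}$$

If $R=0$, we call $y$ a *finite energy state* for $u$. These are the states admitted in (Q). If $R\ge0$ a.e., we call $(y,R)$ a *subsolution* for $u$. A subsolution is *regular* if it belongs to $\mathbf V^1_0\times L^2(\Omega;\mathbb S)$. It is *regular near $\Gamma$* if it agrees with an element of this space in some strip $\Gamma_\delta=\{x\in\Omega\mid \operatorname{dist}(x,\Gamma)\le\delta\}$.

For regular pairs, (2.2) is equivalent to

$$a(y,z)-(y\otimes y+R,Dz)=(f+\mathcal Cu,z)\qquad\forall z\in\mathbf V^1_0.\tag{2.3}$$

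Hence the states of (P) are exactly the finite energy states lying in $\mathbf V^1_0$. Recall that every control has at least one such state and that (P) has a solution [4].

*Remark* 2.2. Let $y\in\mathbf L^2(\Omega)$ solve the differential equations in (1.2) in the sense of distributions. Suppose that $y$ is of class $H^1$ near $\Gamma$ and has zero trace. Then $y$ is a finite energy state.

Indeed, the pressure is square integrable in some strip $\Gamma_\delta$. Given $\Phi\in\mathbf W$, test the equation with $\Phi_k=\chi(\eta_k*\Phi)+(1-\chi)\Phi$, where $\eta_k$ are mollifiers and $\chi\in C_c^\infty(\Omega)$ equals $1$ outside $\Gamma_{\delta/2}$. Then $\Phi_k\to\Phi$ in $\mathbf H^2(\Omega)$ and $D\Phi_k$ is uniformly bounded. Moreover, $\operatorname{div}\Phi_k=\nabla\chi\cdot(\eta_k*\Phi-\Phi)$ is supported in $\Gamma_{\delta/2}$ and tends to zero uniformly. In the limit we obtain (2.2) with $R=0$.

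To a subsolution we assign the cost

$$\tilde F(u,y,R)=F(u,y)+\frac12\int_\Omega\operatorname{tr}R\,dx.$$

**Lemma 2.3.** *Let $(y_i,R_i)$ be subsolutions for $u_i$, $i=0,1$. For $0\le t\le1$ set $(u_t,y_t)=(1-t)(u_0,y_0)+t(u_1,y_1)$ and*

$$R_t=(1-t)R_0+tR_1+t(1-t)(y_1-y_0)\otimes(y_1-y_0).$$

*Then $(y_t,R_t)$ is a subsolution for $u_t$. For every $z\in\mathbf L^2(\Omega)$, the quantity $\|y_t-z\|^2+\int\operatorname{tr}R_t$ is affine in $t$. In particular, $\tilde F(u_t,y_t,R_t)$ is convex in $t$.*

*Proof.* We have $R_t\ge0$ and

$$y_t\otimes y_t+R_t=(1-t)(y_0\otimes y_0+R_0)+t(y_1\otimes y_1+R_1).$$

This gives (2.2). Taking traces gives the remaining assertions. □

The Lagrangian of (P) is defined on $U_{ad}\times\mathbf V_0^1\times\mathbf V_0^1$ by

$$L(u,y,\Phi)=F(u,y)-a(y,\Phi)-((y\cdot\nabla)y,\Phi)+(f+\mathcal Cu,\Phi),$$

and the dual problem is

$$(\mathrm P^*)\qquad\sup_{\Phi\in\mathbf V^1_0}q(\Phi),\qquad q(\Phi)=\inf_{(u,y)\in U_{ad}\times\mathbf V^1_0}L(u,y,\Phi).$$

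If $\Phi\in\mathbf W$, then

$$L(u,y,\Phi)=\frac12(A_\Phi y,y)+(\nu\Delta\Phi-y_d,y)+\frac N2\|u\|^2+(\mathcal C^*\Phi,u)+\frac12\|y_d\|^2+(f,\Phi).\tag{2.4}$$

This formula extends $L$ continuously to $y\in\mathbf V^0_n$, without changing its infimum $q(\Phi)$. Whenever (2.2) holds, we have $L=F-(R,D\Phi)$, that is,

$$\tilde F(u,y,R)=L(u,y,\Phi)+\frac12(A_\Phi,R)\qquad\forall\Phi\in\mathbf W.\tag{2.5}$$

**Lemma 2.4.** *Let $\Phi\in\mathbf V^1_0$ satisfy $q(\Phi)>-\infty$. Then $\Phi\in\mathbf W$ and $0\le A_\Phi\le3I$ a.e. Moreover, $q(\Phi)\le\tilde F(u,y,R)$ for every $u\in U_{ad}$ and every subsolution $(y,R)$ for $u$.*

*Proof.* The quadratic part of $y\mapsto L(u,y,\Phi)$ is $\frac12(A_\Phi y,y)$, so it must be nonnegative on $\mathbf V^1_0$. Take orthogonal unit vectors $e,\xi$, a function $\zeta\in C_c^\infty(\Omega)$, and

$$y_k=\operatorname{curl}\big(k^{-1}\zeta\sin(k\xi\cdot x)\,e\times\xi\big)=\zeta\cos(k\xi\cdot x)\,e+O(1/k).$$

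Letting $k\to\infty$ gives $\int\zeta^2\,e\cdot A_\Phi e\,dx\ge0$. Hence $A_\Phi\ge0$. Since $\operatorname{tr}A_\Phi=3$, we also have $A_\Phi\le3I$.

Now fix $u$. The inequality $L(u,y,\Phi)\ge q(\Phi)$ bounds $a(y,\Phi)$ from above on $\{y\in\mathbf V^1_0\mid\|y\|\le1\}$. Thus $\Phi$ solves a Stokes problem with right-hand side in $\mathbf L^2(\Omega)$, and $\Phi\in\mathbf H^2(\Omega)$. The last assertion follows from (2.5), because $(A_\Phi,R)\ge0$. □

## 3. Analysis of the state equation

We show that every subsolution is a weak limit of finite energy states for the same control, and that the excess energy is exactly $\int\operatorname{tr}R$. Let $Y=(0,1)^2$.

**Lemma 3.1.** *For every $\kappa>0$ there is a smooth $\mathbb Z^2$-periodic function $\gamma$ such that*

$$\|\partial_1\gamma\|_{L^2(Y)}=1,\qquad \|\Delta\gamma\|_{L^1(Y)}+\|\nabla\gamma\|_{L^1(Y)}+\|\gamma\|_{L^2(Y)}\le\kappa.$$

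*Proof.* Let $G$ solve $\Delta G=\delta_0-1$ on the two-dimensional torus. It is smooth away from $0$, and $G-\frac1{2\pi}\log|x|$ is smooth near $0$. Hence $G\in L^2\cap W^{1,1}$ and $\partial_1G\notin L^2$. For the mollifications $G_\varepsilon$, the three norms in the second condition stay bounded, while $\|\partial_1G_\varepsilon\|_{L^2}\to\infty$ by Fatou's lemma. Take $\gamma=G_\varepsilon/\|\partial_1G_\varepsilon\|_{L^2}$ with $\varepsilon$ small. □

**Lemma 3.2.** *Let $B\subset\Omega$ be a ball, $\zeta\in C_c^\infty(B)$, and $e$ a unit vector. There are divergence-free fields $w_k\in C_c^\infty(B;\mathbb R^3)$ and stresses $E_k\in L^1(\Omega;\mathbb S)$ vanishing outside $B$ such that*

$$\|w_k\|_1\to0,\qquad\|w_k\|\to\|\zeta\|,\qquad\|E_k\|_1\to0,$$

*and*

$$-\nu(w_k,\Delta\Phi)-(w_k\otimes w_k-\zeta^2e\otimes e,D\Phi)=(E_k,D\Phi)\qquad\forall\Phi\in\mathbf W.\tag{3.1}$$

*Proof.* (i) Choose coordinates such that $e=e_3$. Let $\gamma_k$ be given by Lemma 3.1 with $\kappa=k^{-2}$, and set

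$$\theta_k(x)=k^{-1}\gamma_k(kx_1,kx_2),\qquad\varphi_k=\partial_1\theta_k.$$

By periodicity,

$$\|\Delta\theta_k\|_{L^1(B)}+\|\nabla\theta_k\|_{L^1(B)}+\|\theta_k\|_{L^2(B)}\le C/k,\qquad\|\varphi_k\|_{L^2(B)}\le C.\tag{3.2}$$

On each cube of the grid of side $1/k$, the function $\varphi_k^2-1$ has mean zero, and its absolute value has mean at most $2$. Therefore

$$\Big|\int(\varphi_k^2-1)\psi\,dx\Big|\le Ck^{-1/4}\|\psi\|_{C^{0,1/4}(\mathbb R^3)}\qquad\text{if }\operatorname{supp}\psi\subset B.\tag{3.3}$$

Define the divergence-free field

$$w_k=\partial_1(\zeta\theta_k)e_3-\partial_3(\zeta\theta_k)e_1=\zeta\varphi_ke_3+\theta_k(\partial_1\zeta\,e_3-\partial_3\zeta\,e_1).$$

By (3.2), the last term tends to zero in $L^2$ and $\|w_k\|_1\to0$. By (3.3) with $\psi=\zeta^2$, we have $\|w_k\|\to\|\zeta\|$. Set

$$\sigma_k=\Delta(\zeta\theta_k)=\zeta\Delta\theta_k+2\nabla\zeta\cdot\nabla\theta_k+\theta_k\Delta\zeta.$$

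Since $\theta_k$ does not depend on $x_3$, (3.2) shows that both $\sigma_k$ and $\partial_3\sigma_k$ tend to zero in $L^1$.

(ii) For $\Phi\in\mathbf W^{1,4}(B)$, not necessarily divergence free, put

$$\ell_k(\Phi)=-\nu(\Delta w_k,\Phi)-(w_k\otimes w_k-\zeta^2e_3\otimes e_3,D\Phi).$$

For $\Phi\in\mathbf W$ this is the left-hand side of (3.1). Integrating by parts, we find

$$-(\Delta w_k,\Phi)=\int\sigma_k(\partial_1\Phi_3+\partial_3\Phi_1)\,dx+2\int\partial_3\sigma_k\,\Phi_1\,dx,$$

$$-\int\zeta^2(\varphi_k^2-1)\partial_3\Phi_3\,dx=\int(\varphi_k^2-1)\,\partial_3(\zeta^2)\,\Phi_3\,dx.$$

Thus $\ell_k(\Phi)=(E_k',D\Phi)+\ell_k'(\Phi)$, where

$$E_k'=\nu\sigma_k(e_1\otimes e_3+e_3\otimes e_1)-\big(w_k\otimes w_k-\zeta^2\varphi_k^2\,e_3\otimes e_3\big),$$

$$\ell_k'(\Phi)=2\nu\int\partial_3\sigma_k\,\Phi_1\,dx+\int(\varphi_k^2-1)\,\partial_3(\zeta^2)\,\Phi_3\,dx.$$

By step (i), $E_k'\to0$ in $L^1$. Using also (3.3) and the imbedding $W^{1,4}(B)\subset C^{0,1/4}(\bar B)$, we get $|\ell_k'(\Phi)|\le\varepsilon_k\|\Phi\|_{W^{1,4}(B)}$ with $\varepsilon_k\to0$.

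If $\Phi$ is an infinitesimal rigid motion, then $D\Phi=0$ and $\Delta\Phi=0$, so $\ell_k'(\Phi)=\ell_k(\Phi)=0$. Korn's inequality therefore gives $|\ell_k'(\Phi)|\le C\varepsilon_k\|D\Phi\|_{L^4(B)}$. By the Hahn–Banach theorem, $\ell'_k(\Phi)=(E_k'',D\Phi)$ for some $E_k''\in L^{4/3}(B;\mathbb S)$ of norm at most $C\varepsilon_k$. We take $E_k=E_k'+E_k''$, extended by zero. □

**Lemma 3.3.** *Let $(y,R)$ be a subsolution for $u$, with $R=0$ a.e. outside an open set $O\subset\Omega$, and let $\varepsilon>0$. There is a subsolution $(y+w,R')$ for $u$ such that $w\in C_c^\infty(O;\mathbb R^3)$, $R'=0$ a.e. outside $O$, and*

$$\|w\|_1+\Big|\,\|w\|^2-\int\operatorname{tr}R\,dx\Big|+\int\operatorname{tr}R'\,dx<\varepsilon.$$

*Proof.* Let $\eta>0$. There are balls $B_j\subset O$, functions $\zeta_j\in C_c^\infty(B_j)$, and unit vectors $e^j$, $1\le j\le n$, such that

$$\Big\|R-\sum_{j=1}^n\zeta_j^2\,e^j\otimes e^j\Big\|_1<\eta.$$

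To see this, approximate $R$ by a nonnegative simple function and diagonalize its values. Then approximate each level set in measure by a finite disjoint union of balls, and the characteristic function of each ball by the square of a test function.

We remove these terms one at a time. Suppose that $(\hat y,\hat R)$ satisfies (2.2), and apply Lemma 3.2 to $(B_j,\zeta_j,e^j)$. Adding (3.1) to (2.2), we see that

$$\big(\hat y+w_k,\ \ \hat R-\zeta_j^2\,e^j\otimes e^j+E_k-\hat y\otimes w_k-w_k\otimes\hat y\big)$$

also satisfies (2.2). The functions $|w_k|$ are bounded in $L^2$ and tend to zero in $L^1$, so they tend to zero weakly in $L^2$. We can therefore choose $k$ such that

$$\|w_k\|_1+\big|\|w_k\|^2-\|\zeta_j\|^2\big|+\|E_k\|_1+2\int(|\hat y|+|\hat y-y|)\,|w_k|\,dx<\eta/n.$$

Starting from $(y,R)$, after $n$ steps we reach a pair $(y+w,E)$ that satisfies (2.2), with $E=0$ outside $O$ and

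$$\|w\|_1<\eta,\qquad\|E\|_1<2\eta,\qquad\Big|\,\|w\|^2-\sum_j\|\zeta_j\|^2\Big|<\eta.$$

Moreover, $\sum_j\|\zeta_j\|^2$ differs from $\int\operatorname{tr}R$ by less than $2\eta$. By (2.1), it suffices to take $R'=E^\sharp$ and $\eta$ small. □

The next lemma keeps the construction away from the boundary.

**Lemma 3.4.** *Let $(y,R)$ be a subsolution for $u$ that is regular near $\Gamma$. For small $\delta>0$ there is a subsolution $(y+z_\delta,R_\delta)$ for $u$ with $R_\delta=0$ in $\Gamma_\delta$, such that $z_\delta\to0$ in $\mathbf V^1_0$ and $R_\delta\to R$ in $L^1$ as $\delta\to0$.*

*Proof.* Let $\chi$ be the characteristic function of $\Gamma_\delta$, and put $Z(z)=y\otimes z+z\otimes y+z\otimes z$. For $z\in\mathbf V^1_0$ define $\Lambda z\in\mathbf V^1_0$ by

$$a(\Lambda z,\phi)=\big(\chi(Z(z)-R),D\phi\big)\qquad\forall\phi\in\mathbf V^1_0.$$

Then $\|\Lambda0\|_{H^1}\le C\|\chi R\|$, and $\Lambda$ has Lipschitz constant at most $C(\|\chi y\|_4+\rho)$ on the ball of radius $\rho$ centered at $0$. Both $\|\chi R\|$ and $\|\chi y\|_4$ tend to zero with $\delta$. For small $\delta$, the map $\Lambda$ is thus a contraction of the closed ball of radius $2C\|\chi R\|$. Let $z_\delta$ be its fixed point.

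The pair $(y+z_\delta,(1-\chi)(R-Z(z_\delta)))$ satisfies (2.2). We take $R_\delta=(1-\chi)\big(R+(-Z(z_\delta))^\sharp\big)$. □

**Theorem 3.5.** *Let $(y,R)$ be a subsolution for $u$. There are finite energy states $y_k$ for the same control $u$ such that $y_k\rightharpoonup y$ in $\mathbf L^2(\Omega)$ and*

$$\lim_{k\to\infty}\|y_k-z\|^2=\|y-z\|^2+\int_\Omega\operatorname{tr}R\,dx\qquad\forall z\in\mathbf L^2(\Omega).\tag{3.4}$$

*In particular, $F(u,y_k)\to\tilde F(u,y,R)$. If $(y,R)$ is regular near $\Gamma$, then each $y_k$ can be chosen regular near $\Gamma$.*

*Proof.* Let $0<\varepsilon<1$. Apply Lemma 3.3 repeatedly, with $O=\Omega$ and tolerances $\varepsilon_j=\varepsilon^24^{-j}$, $j\ge1$. This gives subsolutions $(y+w_1+\dots+w_j,R_j)$ such that

$$\|R_j\|_1\le\int\operatorname{tr}R_j\,dx<\varepsilon_j,\qquad\|w_{j+1}\|^2\le\varepsilon_j+\varepsilon_{j+1}.$$

Hence $\sum_{j\ge2}\|w_j\|\le2\varepsilon$, and $y^\varepsilon=y+\sum_jw_j$ converges in $\mathbf V^0_n$. Passing to the limit in (2.2), we see that $y^\varepsilon$ is a finite energy state for $u$. As $\varepsilon\to0$,

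$$\|y^\varepsilon-y\|_1\to0,\qquad\|y^\varepsilon-y\|^2\to\int\operatorname{tr}R\,dx.\tag{3.5}$$

These two limits imply the weak convergence and (3.4).

If $(y,R)$ is regular near $\Gamma$, we apply the same construction to the subsolutions of Lemma 3.4, with $O=\Omega\setminus\Gamma_\delta$. The resulting states equal $y+z_\delta$ in $\Gamma_\delta$, and a diagonal sequence satisfies (3.5). □

## 4. Analysis of the control problem

### 4.1. Relaxation and duality

We introduce the relaxed problem

$$(\mathrm{RP})\qquad\inf\big\{\tilde F(u,y,R)\mid u\in U_{ad},\ (y,R)\text{ is a regular subsolution for }u\big\}.$$

**Theorem 4.1.** *Problem $(\mathrm P^*)$ has a solution, and*

$$\inf(\mathrm Q)=\inf(\mathrm{RP})=\max(\mathrm P^*).$$

*All solutions $\Phi^*$ of $(\mathrm P^*)$ give the same control $u^*=\operatorname{Proj}_{[\alpha,\beta]}(-\mathcal C^*\Phi^*/N)$. For every $u\in U_{ad}$ and every subsolution $(y,R)$ for $u$,*

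$$\tilde F(u,y,R)\ge\inf(\mathrm Q)+\frac N2\|u-u^*\|^2.\tag{4.1}$$

*In particular, the controls of every minimizing sequence of $(\mathrm Q)$ converge to $u^*$ in $L^2$. Finally, $\|u^*\|_\infty$ is bounded by a constant independent of $y_d$, $f$, and $\nu$.*

*Proof.* (i) Lemma 2.4 and Theorem 3.5 give

$$\sup(\mathrm P^*)\le\inf(\mathrm Q)\le\inf(\mathrm{RP}).$$

It remains to find $\Phi^*$ with $q(\Phi^*)\ge\inf(\mathrm{RP})$.

For $g\in\mathbf V^{-1}$, let $\mathcal V(g)\ge0$ be the infimum of (RP) when $\langle g,z\rangle$ is added to the right-hand side of (2.3). The interpolation of Lemma 2.3 preserves regularity and shows that $\mathcal V$ is convex.

Fix $u_0\in U_{ad}$, and let $z_g\in\mathbf V^1_0$ solve the Stokes problem with force $f+\mathcal Cu_0+g$. The triple $(u_0,0,(-2\nu Dz_g)^\sharp)$ is feasible for the perturbed problem, so $\mathcal V(g)\le C(1+\|g\|_{\mathbf V^{-1}})$. A real-valued convex function that is locally bounded above is continuous and subdifferentiable [10, Chapter I]. Hence there is $\Phi^*\in\mathbf V^1_0$ such that

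$$\mathcal V(g)\ge\mathcal V(0)+\langle g,\Phi^*\rangle\qquad\forall g\in\mathbf V^{-1}.$$

Now take any $(u,y)\in U_{ad}\times\mathbf V^1_0$, and let $g$ be its residual in (2.3) with $R=0$. Then $\mathcal V(g)\le F(u,y)$ and $\langle g,\Phi^*\rangle=F(u,y)-L(u,y,\Phi^*)$. It follows that $L(u,y,\Phi^*)\ge\mathcal V(0)=\inf(\mathrm{RP})$, as required.

(ii) Let $\Phi^*$ be any solution of $(\mathrm P^*)$. By Lemma 2.4, $\Phi^*\in\mathbf W$ and $0\le A_{\Phi^*}\le3I$. The variables $u$ and $y$ are separated in (2.4), and $u^*$ minimizes $\frac N2\|u\|^2+(\mathcal C^*\Phi^*,u)$ over $U_{ad}$. Thus

$$L(u,y,\Phi^*)\ge q(\Phi^*)+\frac N2\|u-u^*\|^2,$$

and (4.1) follows from (2.5). Since $u^*$ is the limit of the controls of every minimizing sequence, it does not depend on $\Phi^*$.

Finally, $\|\Phi^*\|_\infty\le C\|D\Phi^*\|_4\le C(\Omega)$ by Korn's inequality. This gives the bound on $u^*$. □

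*Remark* 4.2. The value $\inf(\mathrm Q)$ can also be described using only $H^1$ states. Let $m_\varepsilon$ be the infimum of $F$ over the pairs in $U_{ad}\times\mathbf V^1_0$ that satisfy (2.2) for some $R$ with $\|R\|_1\le\varepsilon$. Lemma 3.3, applied to regular subsolutions, gives $m_\varepsilon\le\inf(\mathrm{RP})$. The identity $F=L+(R,D\Phi^*)$ gives $m_\varepsilon\ge\inf(\mathrm Q)-C\varepsilon$. Hence $m_\varepsilon\to\inf(\mathrm Q)$ as $\varepsilon\to0$. A gap therefore means that the value of (P) is unstable under perturbations of the stress that are small in $L^1$.

### 4.2. First order optimality conditions

Local solutions of (Q) are understood in the topology of $L^2(\omega;\mathbb R^m)\times\mathbf L^2(\Omega)$. We write the first order conditions as

$$-\nu\Delta\bar\Phi-2(D\bar\Phi)\bar y+\nabla\bar\pi=\bar y-y_d\ \text{ in }\Omega,\qquad\bar u=\operatorname{Proj}_{[\alpha,\beta]}\Big(-\frac1N\mathcal C^*\bar\Phi\Big),\tag{4.2}$$

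with $\bar\Phi\in\mathbf W$ and $\bar\pi\in H^1(\Omega)$. For $\bar y\in\mathbf V^1_0$ these are the qualified conditions of [4], up to a change of pressure, because

$$(\nabla\bar y)^T\bar\Phi-(\bar y\cdot\nabla)\bar\Phi=-2(D\bar\Phi)\bar y+\nabla(\bar y\cdot\bar\Phi).$$

**Theorem 4.3.** *For a feasible pair $(\bar u,\bar y)$ of $(\mathrm Q)$, the following statements are equivalent.*

(a) *It is a local solution of $(\mathrm Q)$.*

(b) *It is a global solution of $(\mathrm Q)$.*

(c) *There is $\bar\Phi\in\mathbf W$ satisfying (4.2) and $I+2D\bar\Phi\ge0$ a.e. in $\Omega$.*

*Proof.* If $\bar\Phi\in\mathbf W$ and $A_{\bar\Phi}\ge0$, then (2.4) is convex in $(u,y)$ on $U_{ad}\times\mathbf V^0_n$, and (4.2) says exactly that $(\bar u,\bar y)$ minimizes it. By (2.5), this is equivalent to $F(\bar u,\bar y)=q(\bar\Phi)$. The equivalence of (b) and (c) now follows from Lemma 2.4 and Theorem 4.1.

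Clearly (b) implies (a). Suppose that (b) fails. By Theorem 4.1 there is a feasible triple $(u_1,y_1,R_1)$ of (RP) with $\tilde F(u_1,y_1,R_1)<F(\bar u,\bar y)$. Interpolate between $(\bar u,\bar y,0)$ and this triple as in Lemma 2.3. For $0<t\le1$ we obtain

$$\tilde F(u_t,y_t,R_t)<F(\bar u,\bar y),\qquad\|u_t-\bar u\|^2+\|y_t-\bar y\|^2+\int\operatorname{tr}R_t\,dx\le Ct.$$

We apply Theorem 3.5 to $(y_t,R_t)$ and use (3.4) with $z=y_d$ and $z=\bar y$. This gives a feasible pair of (Q) whose cost is below $F(\bar u,\bar y)$ and whose squared distance from $(\bar u,\bar y)$ is at most $2Ct$. Since $t$ is arbitrary, (a) fails. □

### 4.3. Second order optimality conditions

Following [4], a solution $\bar y\in\mathbf V^1_0$ of (1.2) is called *nonsingular* if the linearized operator

$$z\mapsto a(z,\cdot)-(\bar y\otimes z+z\otimes\bar y,D\,\cdot)$$

is an isomorphism from $\mathbf V^1_0$ onto $\mathbf V^{-1}$. By [4, Theorems 3.4 and 3.5], a nonsingular local solution of (P) satisfies (4.2) with an adjoint state $\bar\Phi\in\mathbf W^{2,\bar r}(\Omega)\cap\mathbf V^1_0$. In particular $\bar\Phi\in C^1(\bar\Omega;\mathbb R^3)$, and we can define

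$$\mu=\min\big\{e\cdot A_{\bar\Phi}(x)e\mid x\in\bar\Omega,\ |e|=1\big\}.$$

**Theorem 4.4.** *Let $(\bar u,\bar y)$ be a nonsingular local solution of $(\mathrm P)$. Every feasible pair $(u,y)$ of $(\mathrm Q)$ satisfies*

$$F(u,y)\ge F(\bar u,\bar y)+\frac N2\|u-\bar u\|^2+\frac\mu2\|y-\bar y\|^2.\tag{4.3}$$

*Moreover, there are finite energy states $y_k\ne\bar y$ for the control $\bar u$ such that*

$$\|y_k-\bar y\|\to0,\qquad\frac{F(\bar u,y_k)-F(\bar u,\bar y)}{\|y_k-\bar y\|^2}\to\frac\mu2.\tag{4.4}$$

*Consequently, $(\bar u,\bar y)$ is a local solution of $(\mathrm Q)$ if and only if $\mu\ge0$. The local growth estimate (1.3) holds for $(\mathrm Q)$ if and only if $\mu>0$.*

*Proof.* Expand (2.4) at $(\bar u,\bar y)$ and use (2.5) and (4.2). For every subsolution $(y,R)$ for $u$ we get

$$\begin{aligned}\tilde F(u,y,R)-F(\bar u,\bar y)={}&(\mathcal C^*\bar\Phi+N\bar u,u-\bar u)+\frac N2\|u-\bar u\|^2\\&+\frac12\big(A_{\bar\Phi},(y-\bar y)\otimes(y-\bar y)+R\big).\end{aligned}\tag{4.5}$$

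The first term on the right is nonnegative, which gives (4.3).

Given $\varepsilon>0$, choose $R_0=\zeta^2e\otimes e$ with $\zeta\in C_c^\infty(\Omega)$, $\|\zeta\|=|e|=1$, and $(A_{\bar\Phi},R_0)<\mu+\varepsilon$. By nonsingularity there is $z\in\mathbf V^1_0$ such that

$$a(z,\phi)-(\bar y\otimes z+z\otimes\bar y,D\phi)=(R_0,D\phi)\qquad\forall\phi\in\mathbf V^1_0.$$

For $t>0$, the pair

$$y_t=\bar y+tz,\qquad R_t=tR_0+t^2(-z\otimes z)^\sharp$$

is a regular subsolution for $\bar u$. By (4.5),

$$\tilde F(\bar u,y_t,R_t)-F(\bar u,\bar y)=\frac t2(A_{\bar\Phi},R_0)+O(t^2),\qquad\|y_t-\bar y\|^2+\int\operatorname{tr}R_t\,dx=t+O(t^2).$$

For small $t$, Theorem 3.5 gives a finite energy state $y$ for $\bar u$ such that $0<\|y-\bar y\|<\varepsilon$ and the quotient in (4.4) is below $\mu/2+\varepsilon$. By (4.3) this quotient is at least $\mu/2$. This proves (4.4), and the last two assertions follow. □

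The second order conditions of [4] involve the form $(A_{\bar\Phi}z,z)+N\|v\|^2$, where $v$ is a critical direction and $z$ is its linearized state. There, the term $N\|v\|^2$ can compensate for negative eigenvalues of $A_{\bar\Phi}$. Theorem 4.4 shows that no such compensation is possible in (Q).

*Remark* 4.5. Fix all the data except $\nu$. For large $\nu$, problems (P) and (Q) have the same unique solution.

Indeed, let $\nu\ge1$ and let $(\bar u,\bar y)$ solve (P). Comparison with a fixed control and the energy identity give $\|\bar u\|\le C$ and $\|\bar y\|_{H^1}\le C/\nu$. For large $\nu$ the linearized operator is coercive, so $\bar y$ is nonsingular. With $r=\min\{\bar r,6\}$, the Stokes estimate applied to (4.2) gives

$$\nu\|\bar\Phi\|_{W^{2,r}}\le C\big(1+\nu^{-1}\|D\bar\Phi\|_\infty\big).$$

Hence $\|D\bar\Phi\|_\infty\le C/\nu$ for large $\nu$, and (4.3) holds with $\mu>0$.

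### 4.4. Occurrence of the gap

Let $(\mathrm P_s)$ and $(\mathrm Q_s)$ denote the problems with target $sy_d$, the other data being fixed.

**Theorem 4.6.** *If $Py_d\neq0$, then*

$$\liminf_{s\to\infty}\frac{\min(\mathrm P_s)-\inf(\mathrm Q_s)}{s^2}>0.$$

*In particular, for large $s$, no pair with state in $\mathbf H^1_0(\Omega)$ is a local solution of $(\mathrm Q_s)$.*

*Proof.* (i) Let $y\in\mathbf V^1_0$ and $0\le R\in L^2(\Omega;\mathbb S)$ satisfy $(y\otimes y+R,D\phi)=0$ for all $\phi\in\mathbf V^1_0$. Fix $u_0\in U_{ad}$, and let $z_0$ solve the Stokes problem with force $f+\mathcal Cu_0$. Then

$$\big(sy,\ s^2R+(2\nu D(sy-z_0))^\sharp\big)$$

is a regular subsolution for $u_0$. By Theorem 4.1,

$$\limsup_{s\to\infty}s^{-2}\inf(\mathrm Q_s)\le\frac12\|y-y_d\|^2+\frac12\int\operatorname{tr}R\,dx.\tag{4.6}$$

Any $y\in\mathbf V_0^1$ can be used here, with $R=|y|^2I-y\otimes y$. The right-hand side is then $\frac12\|y_d\|^2-(y,y_d)+\frac32\|y\|^2$. Letting $y\to\frac13Py_d$ in $\mathbf L^2(\Omega)$, we obtain

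$$\limsup_{s\to\infty}s^{-2}\inf(\mathrm Q_s)\le\frac12\|y_d\|^2-\frac16\|Py_d\|^2.\tag{4.7}$$

(ii) Let $s_k\to\infty$ realize the lower limit in the statement, and let $(u_k,y_k)$ solve $(\mathrm P_{s_k})$. Comparison with a fixed feasible pair shows that $u_k/s_k$ is bounded in $L^2$. The identity $a(y_k,y_k)=(f+\mathcal Cu_k,y_k)$ then bounds $y_k/s_k$ in $\mathbf V^1_0$. Along a subsequence, $u_k/s_k\rightharpoonup v$ in $L^2$, and $y_k/s_k\to z$ weakly in $\mathbf V^1_0$ and strongly in $\mathbf L^4(\Omega)$.

We divide the state equation, the energy identity, and the cost by $s_k^2$ and pass to the limit. This gives

$$(z\otimes z,D\phi)=0\quad\forall\phi\in\mathbf V^1_0,\qquad a(z,z)\le(\mathcal Cv,z),$$

$$\liminf_{k\to\infty}s_k^{-2}\min(\mathrm P_{s_k})\ge\frac12\|z-y_d\|^2+\frac N2\|v\|^2.$$

If $z\ne0$, then $v\ne0$. In this case (4.6), applied to $(z,0)$, bounds the lower limit in the statement from below by $\frac N2\|v\|^2$. If $z=0$, then (4.7) bounds it from below by $\frac16\|Py_d\|^2$. The last assertion follows from Theorem 4.3. □

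*Remark* 4.7. The controls can differ as well as the values. Suppose that $\omega=\Omega$, $M=I$, there are no control constraints, and $Py_d\ne0$. Then the optimal controls of $(\mathrm P_s)$ tend to infinity in $L^2$, whereas the controls $u^*$ of Theorem 4.1 stay bounded.

Indeed, if the optimal controls were bounded along a sequence, then $\min(\mathrm P_s)\ge\frac{s^2}2\|y_d\|^2-Cs$ along that sequence. But every smooth, compactly supported, divergence-free field $y$ is the state of some control. Choosing one with $(y,y_d)>C$ gives a contradiction.

We now show that (Q) can be ill posed even when the reduced form of (P) is uniformly convex.

**Theorem 4.8.** *Assume that $\Omega\setminus\bar\omega\ne\emptyset$. For all $\nu,N>0$ there exist $f,y_d\in C_c^\infty(\Omega;\mathbb R^3)$ and bounds $\beta_j=-\alpha_j>0$ with the following properties.*

(a) *For every $u\in U_{ad}$, equation (1.2) has exactly one solution $y_u\in\mathbf V^1_0$, and it is nonsingular. The reduced cost $J(u)=F(u,y_u)$ satisfies $J''(u)v^2\ge\frac N2\|v\|^2$ for all $u\in U_{ad}$ and $v\in L^2(\omega;\mathbb R^m)$.*

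(b) *Problem $(\mathrm Q)$ has no local solution, and $\inf(\mathrm Q)<\min(\mathrm P)$.*

*Proof.* (i) We first construct the dual solution. Take cylindrical coordinates $(\rho,\vartheta,x_3)$ with origin in $\Omega\setminus\bar\omega$. In the half-plane $\rho>0$, let $d_H$ be the distance to $(\rho_0,0)$ for the hyperbolic metric $\rho^{-2}(d\rho^2+dx_3^2)$. Away from that point, $d_H$ is smooth and $\rho|\nabla d_H|=1$. For small $\rho_0$, the solid torus $\{d_H\le1\}$ lies in $\Omega\setminus\bar\omega$.

Choose $\eta\in C_c^\infty(0,1)$ with $|\eta'|\le1$ and $\eta'=1$ on some open interval. Set

$$\psi=\eta(d_H),\qquad\xi=\rho\nabla\psi,\qquad\Phi=\rho\psi\,e_\vartheta.$$

The field $\Phi$ is smooth, divergence free, and compactly supported in $\Omega\setminus\bar\omega$. In particular $\mathcal C^*\Phi=0$. Since $\rho e_\vartheta$ is a rigid rotation,

$$A_\Phi=I+e_\vartheta\otimes\xi+\xi\otimes e_\vartheta,\qquad\xi\cdot e_\vartheta=0,\qquad|\xi|\le1.$$

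The eigenvalues of $A_\Phi$ are $1$ and $1\pm|\xi|$. Thus $A_\Phi\ge0$, and $A_\Phi$ is singular exactly on the compact set $\Sigma=\{|\xi|=1\}$, which has nonempty interior. On $\Sigma$ its kernel is spanned by $n=e_\vartheta-\xi$.

Choose a nonzero $\zeta\in C_c^\infty(\operatorname{int}\Sigma)$. For $\tau>0$ put

$$R=\tau\zeta^2\,n\otimes n,\qquad f=\operatorname{div}R,\qquad y_d=\nu\Delta\Phi,\qquad\beta_j=-\alpha_j=\tau.$$

(ii) We prove (b). By (2.4),

$$L(u,y,\Phi)=q(\Phi)+\frac12(A_\Phi y,y)+\frac N2\|u\|^2.$$

The pair $(0,R)$ is a regular subsolution for $u=0$, and $(A_\Phi,R)=0$. By (2.5), its cost is $q(\Phi)$. Hence $(0,0,R)$ solves (RP), and $\inf(\mathrm Q)=q(\Phi)$.

Suppose that $(u,y)$ solves (Q). Since $F=L$ on feasible pairs, we have $u=0$ and $A_\Phi y=0$. Thus $y=\lambda n$, where $\lambda\in L^2(\Omega)$ vanishes outside $\Sigma$. Let $X_t$ be the flow of a smooth, compactly supported field that equals $n$ near $\Sigma$. Since $\operatorname{div}y=0$, every smooth function $\varphi$ satisfies

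$$\frac d{dt}\int\lambda\,\varphi\circ X_t\,dx=\int y\cdot\nabla(\varphi\circ X_t)\,dx=0.$$

The measure $\lambda\,dx$ is therefore invariant under the flow, and so is its support, which lies in $\Sigma$. On $\Sigma$ we have $n\cdot\nabla\psi=-1/\rho\le-c<0$. As $\psi$ is bounded, no orbit stays in $\Sigma$ for all times. Hence $y=0$.

However, $y=0$ is not a state for $u=0$, because

$$(f,\Phi)=-(R,D\Phi)=\frac12\int\operatorname{tr}R\,dx>0.$$

So (Q) has no global solution and, by Theorem 4.3, no local one. Since (P) has a solution, $\inf(\mathrm Q)<\min(\mathrm P)$.

(iii) We prove (a) for small $\tau$. For $u\in U_{ad}$, every solution in $\mathbf V^1_0$ has norm at most $C\tau$. It is therefore unique, and the linearized operator is uniformly coercive. The linearized state $z_v$ associated with a direction $v$ satisfies $\|z_v\|_{H^1}\le C\|v\|$.

At the state $0$, the adjoint equation has the solution $\Phi$. Hence the adjoint state $\Phi_u$ associated with $y_u$ satisfies $\|\Phi_u-\Phi\|_{H^1}\le C\tau$. By [4, formula (3.7)] and $A_\Phi\ge0$,

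$$J''(u)v^2=(A_{\Phi_u}z_v,z_v)+N\|v\|^2\ge N\|v\|^2-2\|D(\Phi_u-\Phi)\|\,\|z_v\|_4^2\ge(N-C\tau)\|v\|^2.$$

This proves (a) when $\tau$ is small. □

*Remark* 4.9. The gap is not caused by the weak form of the boundary condition. The interpolation of Lemma 2.3 and the approximation of Theorem 3.5 both preserve regularity near $\Gamma$. Therefore all the theorems of this section remain true, with the same value of $\inf(\mathrm Q)$, if (Q) admits only states that are regular near $\Gamma$.

## 5. Numerical approximation of the control problem

The discrete solutions studied in [4] converge to local solutions of (P). To approximate (Q), we discretize (RP) in the variable $S=y\otimes y+R$.

### 5.1. Discretization

For $0<h\le1$, let $\mathbf V_h\subset\mathbf H^1_0(\Omega)$ be the space of discretely divergence-free velocities of a finite element method. For $g\in\mathbf H^{-1}(\Omega)$, let $Tg\in\mathbf V^1_0$ and $T_hg\in\mathbf V_h$ be the continuous and discrete Stokes velocities. Let $\Pi_h$ denote averaging over the cells of a finite partition of $\Omega$. We assume that

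$$\|(T-T_h)g\|_{H^1}\le Ch\|g\|\quad\forall g\in\mathbf L^2(\Omega),\qquad\|z-\Pi_hz\|\le Ch\|z\|_{H^1}\quad\forall z\in H^1(\Omega).\tag{5.1}$$

The first inequality is part of assumption (S2) of [4]. Since $T$ and $T_h$ are symmetric, it implies $\|(T-T_h)g\|\le Ch\|g\|_{H^{-1}}$ by duality.

For $S\in L^2(\Omega;\mathbb S)$, with trace-free part $S^\circ$, we set

$$y(u,S)=T(f+\mathcal Cu-\operatorname{div}S^\circ),\qquad y_h(u,S)=\Pi_hT_h(f+\mathcal Cu-\operatorname{div}S^\circ).$$

It follows that

$$\|y(u,S)-y_h(u,S)\|\le Ch(1+\|u\|+\|S\|).\tag{5.2}$$

As in [13], we do not discretize the control set. The discrete problem is

$$(\mathrm Q_h)\qquad\inf\big\{F_h(u,S)\mid u\in U_{ad},\ S=\Pi_hS,\ S\ge y_h(u,S)\otimes y_h(u,S)\big\},$$

where, writing $y_h=y_h(u,S)$,

$$\begin{aligned}F_h(u,S)&=\tilde F(u,y_h,S-y_h\otimes y_h)+h\|S\|^2\\&=\frac12\int_\Omega\operatorname{tr}S\,dx-(y_h,y_d)+\frac12\|y_d\|^2+\frac N2\|u\|^2+h\|S\|^2.\end{aligned}$$

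The functional $F_h$ is quadratic and strongly convex. On each cell, the constraint is the linear matrix inequality

$$\begin{pmatrix}1&y_h^T\\ y_h&S\end{pmatrix}\ge0,$$

which holds for $S=cI$ with $c$ large. Hence $(\mathrm Q_h)$ is a convex problem with a unique solution $(u_h,S_h)$.

### 5.2. Convergence and error estimates

**Theorem 5.1.** *Under assumption (5.1), we have $\min(\mathrm Q_h)\to\inf(\mathrm Q)$ and $\|u_h-u^*\|\to0$ as $h\to0$. If, in addition, $(\mathrm{RP})$ has a solution, then*

$$|\min(\mathrm Q_h)-\inf(\mathrm Q)|+\|u_h-u^*\|^2\le Ch.\tag{5.3}$$

*Proof.* (i) Let $(u,y,R)$ be feasible for (RP), and put $S=y\otimes y+R$, so that $y=y(u,S)$. In this step the constants may depend on $(u,y,R)$. For $g\in\mathbf L^2(\Omega)$, Stokes regularity and (5.1) give

$$(y(u,\Pi_hS)-y,g)=(\Pi_hS-S,DTg)=(S,\Pi_hDTg-DTg)\le Ch\|g\|.$$

Together with (5.2), this shows that $\tilde y_h=y_h(u,\Pi_hS)$ satisfies $\|\tilde y_h-y\|\le Ch$. Both $\tilde y_h$ and $\Pi_hy$ are bounded in $\mathbf L^4(\Omega)$. Therefore

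$$E_h=\tilde y_h\otimes\tilde y_h-\Pi_hy\otimes\Pi_hy$$

satisfies $\|E_h\|_1\le Ch$ and $\|E_h\|\le C$.

By Jensen's inequality, $\Pi_hS\ge\Pi_hy\otimes\Pi_hy$. Adding $|E_h|I$ to $\Pi_hS$ does not change the discrete state, so $(u,\Pi_hS+|E_h|I)$ is feasible for $(\mathrm Q_h)$. Evaluating $F_h$ at this point, we obtain

$$\min(\mathrm Q_h)\le\tilde F(u,y,R)+Ch.\tag{5.4}$$

(ii) Put $y_h=y_h(u_h,S_h)$ and $y^h=y(u_h,S_h)$. By (5.4) and the first expression for $F_h$, the quantities $\|u_h\|$, $\|y_h\|$, and $h\|S_h\|^2$ are bounded. By (5.2), $\|y^h\|$ is bounded too, and $E^h=y^h\otimes y^h-y_h\otimes y_h$ satisfies

$$\|y^h-y_h\|+\|E^h\|_1\le Ch(1+\|S_h\|).$$

Set $R^h=S_h+|E^h|I-y^h\otimes y^h$. Then $R^h\ge0$, and $(y^h,R^h)$ is a regular subsolution for $u_h$. By (4.1),

$$\begin{aligned}\inf(\mathrm Q)+\frac N2\|u_h-u^*\|^2&\le\tilde F(u_h,y^h,R^h)\\&\le\min(\mathrm Q_h)-h\|S_h\|^2+Ch(1+\|S_h\|)\\&\le\min(\mathrm Q_h)+Ch.\end{aligned}\tag{5.5}$$

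From (5.4) we have $\limsup_{h\to0}\min(\mathrm Q_h)\le\inf(\mathrm{RP})=\inf(\mathrm Q)$. Together with (5.5), this proves both convergence statements. If (RP) has a solution, we insert it in (5.4) and obtain (5.3). □

Problem (RP) has a solution whenever there is no gap. It also has one in the example of Theorem 4.8, where (Q) has none. We do not claim that the order in (5.3) is optimal.
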